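# Fractional Double Robustness and Minimax Rates for the Partially Linear Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the structure-agnostic minimax rate for the effect of a continuous treatment in the partially linear logistic model. Suppose that black-box learners estimate the baseline log-odds and the treatment density with root mean squared errors $\epsilon$ and $\delta$. Double machine learning then has error of order $\eta+\epsilon^2$, where $\eta=n^{-1/2}+\epsilon\delta$ is the doubly robust rate. For bounded log-odds, an effect bounded away from zero and $\epsilon^2\ge\eta$, we prove that the minimax rate is $\eta^{1-\gamma}\epsilon^{2\gamma}\log(e\epsilon^2/\eta)$. The exponent $\gamma\in(0,1)$ is an explicit ratio of elliptic integrals. Thus double machine learning is suboptimal by a polynomial factor, and the doubly robust rate is unattainable. An explicit estimator and confidence interval attain the optimal rate.

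## 1 Introduction

The partially linear logistic model

$$\mathbb P(Y=1\mid A,X)=\sigma\{\theta A+g(X)\},\qquad \sigma(s)=1/(1+e^{-s}),\tag{1.1}$$

is a standard way to measure the effect of a treatment $A$, such as a dose or a price, on a binary outcome $Y$. The target is the log odds ratio $\theta$, and the baseline log-odds $g$ is an unknown function of the covariates. When $g$ is smooth and the covariates are few, root-$n$ estimation is classical (Severini and Staniswalis, 1994).

With many covariates, one usually fits the nuisance functions by machine learning and inserts them into an orthogonal score. This is double machine learning, or DML (Chernozhukov et al., 2018). Balakrishnan et al. (2023) introduce the structure-agnostic framework, which asks for the best estimator when only the accuracies $\epsilon$ and $\delta$ of the learners are known. For a broad class of nonparametric functionals, Jin and Syrgkanis (2025) find two regimes, with rates $n^{-1/2}+\epsilon\delta$ and $n^{-1/2}+\epsilon\delta+\epsilon^2$. DML is optimal in both. For the partially linear model with the identity link, Mackey et al. (2018) and Jin et al. (2025) study the role of the treatment noise, and Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) use separate approximation and stochastic error budgets.

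Much less is known for the logistic link. The odds ratio is not collapsible, so unexplained variation in $g$ attenuates it even in a randomized experiment (Gail et al., 1984). The known doubly robust scores require the law of $A$ given $X$ and $Y=0$, which itself depends on $g$ (Tchetgen Tchetgen et al., 2010; Tan, 2019). With learners of $g$ and of the treatment law, existing methods therefore leave a remainder $\epsilon^2$ (Liu et al., 2021; Gao and Hastie, 2021). As far as we know, it has been open whether this remainder is necessary in (1.1), and what the minimax rate is.

We answer both questions for a continuous treatment. Writing $\eta=n^{-1/2}+\epsilon\delta$, the minimax rate is $\eta$ if $\epsilon^2\le\eta$, and otherwise it is

$$\eta^{1-\gamma}\,(\epsilon^2)^{\gamma}\,\log(e\epsilon^2/\eta).\tag{1.2}$$

The upper and lower bounds match up to constants, including the logarithm. The exponent $\gamma$ is a harmonic measure determined by the ranges of $\theta A$ and $g$, and it equals $1/2$ when these ranges coincide. The rate lies strictly between the two known regimes, and we call this behavior fractional double robustness. The result extends to learners that are accurate in $L_p$. We also show that the term $\epsilon^2$ is necessary for a binary treatment, for unbounded $g$, and for the probit link.

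Section 2 sets up the problem. Section 3 constructs the score, the estimator and the confidence interval. Section 4 states the minimax theory, Section 5 treats other designs and links, and Section 6 discusses the scope of the results. The proofs are in the appendices.

## 2 Background

We fix constants $0<L<\bar L$, $B>0$, $0<b<\min(B,1/2)$, $2\le p<\infty$ and $0<\alpha<1/2$. The letters $c$ and $C$ denote positive constants that depend only on these and may change between occurrences. We write $u\asymp v$ if $cv\le u\le Cv$. For functions $f(x)$ and $f(a,x)$, we put $\|f\|_p^p=\mathbb E|f(X)|^p$ and $\|f\|_2^2=\mathbb E\int f(a,X)^2da$, respectively.

### 2.1 The Partially Linear Logistic Model

We observe $n\ge2$ independent copies of $(X,A,Y)$ from (1.1). The covariate $X$ lies in a unit cube of any dimension. The treatment lies in $[-1,1]$ and has conditional density $\pi(a\mid x)$.

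**Assumption 2.1.** It holds that $\theta\in[L,\bar L]$ and $|g|\le B$.

The function $g$ need only be measurable. Negative effects are covered by changing the sign of $A$. Since $\bar L$ may be arbitrarily close to $L$, the results describe the difficulty of the problem near any nonzero effect.

### 2.2 Black-Box Estimation

We are given learners $\widehat g$ and $\widehat\pi$. They are trained on separate data and treated as fixed. We require that $|\widehat g|\le B$, and that $\widehat\pi$ is a conditional density on $[-1,1]$ with $b\le\widehat\pi\le1/b$.

**Assumption 2.2.** It holds that $\|\widehat g-g\|_p\le\epsilon$ and $\|\widehat\pi-\pi\|_2\le\delta$, where $0<\epsilon\le2B$ and $\delta\ge0$.

The usual mean squared error guarantee is the case $p=2$, and a randomized experiment has $\delta=0$. Let $\mathcal P$ be the set of laws that satisfy both assumptions. As in Jin and Syrgkanis (2025), we use the minimax quantile risk

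$$\mathfrak M_n=\inf_{\widehat\theta}\ \inf\Big\{t:\ \sup_{P\in\mathcal P}P(|\widehat\theta-\theta|>t)\le\alpha\Big\}.$$

The estimator may depend on the learners, on $(\epsilon,\delta)$ and on the fixed constants. Put

$$\eta=n^{-1/2}+\epsilon\delta,\qquad R=\max(1,\epsilon^p/\eta).$$

The quadratic remainder of DML is a real bias. To see this, take $\widehat\pi=\pi$, and let $\bar a(z,x)$ be the mean of the density proportional to $\{1-\sigma(\theta a+z)\}\pi(a\mid x)$. At the true $\theta$, the score of Tan (2019) has mean

$$\mathbb E\big[\{Ye^{-\theta A-\widehat g}-(1-Y)\}\{A-\bar a(\widehat g,X)\}\big]
=\mathbb E\big[\mathbb P(Y=0\mid X)(e^{g-\widehat g}-1)\{\bar a(g,X)-\bar a(\widehat g,X)\}\big].$$

Under that density, $\partial_z\bar a=-\mathrm{Cov}\{A,\sigma(\theta A+z)\}\le-c$. Hence the absolute bias has exact order $\|\widehat g-g\|_2^2$.

**Additional Notation.** Let $\ell=\tanh(L/2)$ and $\beta=\tanh(B/2)$. The exponent in (1.2) is

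$$\gamma=\frac{I(\ell,\beta)}{I(\ell,\beta)+I(\beta,\ell)},\qquad I(u,v)=\int_u^1\frac{dx}{\sqrt{(x^2-u^2)(1-v^2x^2)}}.\tag{2.1}$$

For fixed $B$, it tends to $1$ as $L\to0$ and to $0$ as $L\to\infty$.

Let $\mathcal E=[-\ell,\ell]$ and $\mathcal F=\{x\in\mathbb R:|x|\ge1/\beta\}\cup\{\infty\}$. Let $\mathrm{sn}$ be the Jacobi elliptic sine with modulus $\ell\beta$ and complete elliptic integrals $K,K'$. It maps the rectangle $(-K,K)\times(0,K')$ conformally onto the upper half plane, and extends to a homeomorphism of the closures (Nehari, 1952, Chapter VI). Define

$$\rho=e^{\pi K'/(2K)},\qquad \psi(\omega)=\ell\,\mathrm{sn}\{K+(2iK/\pi)\log\omega\}.$$

By reflection, $\psi$ maps the annulus $1<|\omega|<\rho$ conformally onto $\mathbb C\setminus(\mathcal E\cup\mathcal F)$. It sends the inner circle to $\mathcal E$ and the outer circle to $\mathcal F$. It is odd, commutes with conjugation, and satisfies $\psi(1/\omega)=\psi(\omega)$.

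Let $\zeta$ be the inverse map. Its limits from the two sides of $\mathcal E$ or $\mathcal F$ are complex conjugates, so $|\zeta|$ is continuous on the Riemann sphere. For $\ell\le x\le1/\beta$,

$$\log\zeta(x)=\frac{\pi}{2K}\int_\ell^x\frac{dt}{\sqrt{(t^2-\ell^2)(1-\beta^2t^2)}}.$$

Substituting $t\mapsto1/t$ on $[1,1/\beta]$ shows that $\zeta(1)=\rho^\gamma$. For real $|z|\ge B$, put $r(z)=\zeta\{\coth(|z|/2)\}$. This function decreases from $\rho$ to $\rho^\gamma$ as $|z|$ grows. Since $\coth(|z|/2)-1\asymp e^{-|z|}$, the integral gives

$$\log r(z)-\gamma\log\rho\asymp e^{-|z|},\qquad |z|\ge B.\tag{2.2}$$

Finally, let $\Omega_t=\mathbb C\setminus\{y\in\mathbb R:|y|\ge1/t\}$ and $\phi_t(y)=1+\sqrt{1-t^2y^2}$, with the principal branch. The function $\phi_t$ is analytic on $\Omega_t$ and satisfies $|\phi_t(y)|\ge\max(1,t|y|)$ there.

## 3 Constructing the Estimator and the Confidence Interval

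We first construct a score for a candidate effect $\vartheta$, and then invert the resulting test.

### 3.1 A Uniformly Decorrelated Score

A score is decorrelated if it is orthogonal to the nuisance scores (Neyman, 1959; Fang et al., 2014). This protects against small errors in $\widehat g$. Assumption 2.2 also permits errors of constant size on a set of probability about $\epsilon^p$. We therefore need a score that is nearly insensitive to every value of $g(X)$ in $[-B,B]$.

For an even integer $k\ge2$ and $|\widehat z|\le B$, define

$$H_k(y)=\zeta(1/y)^{-k}+\rho^{-2k}\zeta(1/y)^k,\qquad
f_{k,\widehat z}(y)=H_k(y)\Big\{\frac{y-\tanh(\widehat z/2)}{\phi_\ell(y)}\Big\}^{2\lceil p/2\rceil}.$$

Our weight is the boundary value

$$w_k(s,\widehat z)=\frac1\pi\,\mathrm{Im}\,f_{k,\widehat z}\{-\coth(s/2)+i0\}\,\mathbf 1\{0<|s|\le L\}.$$

Lemma C.3 shows that $|w_k|\le C$ and that, for every real $z$,

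$$G_k(z,\widehat z):=\int w_k(s,\widehat z)\{\sigma(s+z)-\sigma(s+\widehat z)\}\,ds=f_{k,\widehat z}\{\tanh(z/2)\}.\tag{3.1}$$

For $\vartheta\in[L,\bar L]$, the score is

$$\widehat U(\vartheta)=\frac1n\sum_{i=1}^n\frac{\vartheta\,w_k\{\vartheta A_i,\widehat g(X_i)\}}{\widehat\pi(A_i\mid X_i)}\big[Y_i-\sigma\{\vartheta A_i+\widehat g(X_i)\}\big].\tag{3.2}$$

When $\widehat\pi=\pi$, the mean of $\widehat U(\theta)$ is $\mathbb E\,G_k(g,\widehat g)$. The multiple zero of $G_k$ at $z=\widehat z$ gives ordinary decorrelation. The factor $H_k$ reduces the remaining bias by $\rho^{-k}$ on all of $[-B,B]$.

The score still detects a wrong slope. Data with slope $\theta$ can be represented with a larger slope $\vartheta$ by adding a random intercept, but this intercept has tails outside $[-B,B]$. Far in these tails, $G_k$ is positive and has size $\rho^{-\gamma k}$, which is much larger than $\rho^{-k}$.

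### 3.2 Test Inversion

Let $k_0$ be a sufficiently large even constant. Let $k$ be the smallest even integer with $k\ge k_0$ and $\rho^k\ge R$, and put

$$h=k\rho^{\gamma k}\eta\ \asymp\ \eta R^\gamma\log(eR).\tag{3.3}$$

Let $\mathcal G$ consist of $\bar L$ and the points $L+jh\le\bar L$ with integer $j\ge0$. For a constant $\lambda$, we reject $\vartheta$ when $\widehat U(\vartheta)>\lambda\eta$. The estimator is the largest accepted point,

$$\widehat\theta=\max\{\vartheta\in\mathcal G:\widehat U(\vartheta)\le\lambda\eta\},\tag{3.4}$$

with $\widehat\theta=L$ if no point is accepted. The confidence interval is $[\widehat\theta-Jh,\widehat\theta]$ for a constant $J$. Since $h\ge n^{-1/2}$, the computation takes $O(n^{3/2})$ evaluations of the weight.

## 4 Minimax Properties

Throughout this section we assume that $\delta\le\delta_0$, where $\delta_0=\rho^{-k_0}$ is a constant. The proofs are in Appendix A. We begin with the mean of the score.

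**Lemma 4.1.** Under Assumptions 2.1 and 2.2, for every $\vartheta\in[\theta,\bar L]$,

$$\mathbb E\widehat U(\vartheta)\ge\{c(\vartheta-\theta)/h-C\}\,\eta.$$

If also $\vartheta\le\theta+h$, then $\mathbb E\widehat U(\vartheta)\le C\eta$.

This lemma yields the upper bound.

**Theorem 4.2.** There are constants $\lambda$ and $J$ such that the estimator (3.4) satisfies

$$\inf_{P\in\mathcal P}P\big(\widehat\theta-Jh\le\theta\le\widehat\theta\big)\ge1-\alpha.$$

The matching lower bound holds for every pair of learners such that $\widehat g$ stays away from the ends of its range.

**Theorem 4.3.** If $|\widehat g|\le B-b$, then $\mathfrak M_n\ge ch$. This remains true if $X$ is known to be uniformly distributed.

The two theorems and (3.3) give the minimax rate.

**Corollary 4.4.** If $|\widehat g|\le B-b$, then

$$\mathfrak M_n\asymp\begin{cases}\eta,&\epsilon^p\le\eta,\\[2pt] \eta^{1-\gamma}\epsilon^{p\gamma}\log(e\epsilon^p/\eta),&\epsilon^p>\eta.\end{cases}$$

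In particular, root-$n$ estimation is possible if and only if $\epsilon\delta=O(n^{-1/2})$ and $\epsilon=O(n^{-1/(2p)})$.

**Remark 4.5.** Take $p=2$. If $n^{-1/2}\le\epsilon\delta$ and $\delta\le\epsilon$, the rate is $\epsilon^{1+\gamma}\delta^{1-\gamma}\log(e\epsilon/\delta)$. A better treatment model thus keeps reducing the error, whereas the bias of DML stays at $\epsilon^2$. As a second example, consider a randomized experiment with $L=B$. If $\epsilon=n^{-1/8}$, the DML rate is $n^{-1/4}$ and the minimax rate is $n^{-3/8}\log n$. With no outcome learner at all, that is, $\widehat g=0$ and $\epsilon=B$, the minimax rate is $n^{-1/4}\log n$.

**Remark 4.6.** Mackey et al. (2018) and Bonhomme et al. (2024) use higher-order orthogonality to weaken the $n^{-1/4}$ requirement. For bounded $k$, our score is of that type, and the sufficiency of $\epsilon=O(n^{-1/(2p)})$ parallels their results. Vanishing derivatives of a fixed order do not remove $\epsilon^2$ under an $L_2$ guarantee, because every moment of $\widehat g-g$ beyond the second can also have order $\epsilon^2$. The gain in (1.2) comes from letting $k$ grow.

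**Remark 4.7.** Several of our tools have precedents. Harmonic measure governs the stability of analytic continuation (Trefethen, 2020). Polyanskiy et al. (2017) use complex analysis to obtain minimax rates for functionals of mixtures. The random intercept that changes a logistic slope is the bridge distribution of Wang and Louis (2003). Lemma A.1 is a form of the usual prior on small cells (Robins et al., 2009; Balakrishnan et al., 2023).

## 5 Other Designs and Links

The improvement over $\epsilon^2$ uses the bound on $g$, the continuous treatment and the logistic link. The next theorem shows that changing any one of them can remove it. The proofs for this section are in Appendix B.

**Theorem 5.1.** Let $p=2$, $\delta=0$ and $|\widehat g|\le B-b$. Then $\mathfrak M_n\ge c\epsilon^2$ under each of the following changes to the model.

1. The constraint $|g|\le B$ is dropped.
2. The treatment takes values in $\{0,1\}$, with a known propensity score.
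3. The link is the standard normal distribution function $\Phi$, and $\epsilon^2\log n\le1$.

In the other direction, a treatment with full support gives nearly the doubly robust rate.

**Corollary 5.2.** Let $A$ be real valued, and let $\widehat\pi(a\mid x)$ be bounded away from zero on each compact set of values $a$, uniformly in $x$. For every $\gamma'>0$, we have $\mathfrak M_n\le C\eta R^{\gamma'}$ whenever $\delta\le c$. Here the constants also depend on $\gamma'$ and on these lower bounds.

This covers a Gaussian treatment with fixed variance and bounded conditional mean.

## 6 Discussion

We have found the structure-agnostic minimax rate for the partially linear logistic model with a continuous treatment. Up to a logarithm, it is a weighted geometric mean of the doubly robust rate and the remainder of first-order debiasing.

The polynomial gain requires an effect bounded away from zero. Since $\gamma\to1$ as $L\to0$, Theorem 4.3 rules out a gain by a fixed power of $R$ that is uniform over $\theta\in[0,\bar L]$. Our estimator also uses $L$, $\bar L$, $B$ and the error bounds $(\epsilon,\delta)$, and we have not optimized its constants. Adaptation to these quantities is a natural next question.

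## A Proofs in Section 4

We first record two consequences of the choice of $k$. If $k>k_0$, then $\rho^{k-2}<R=\epsilon^p/\eta\le\rho^k$. Hence

$$\rho^k\eta\asymp\epsilon^p,\qquad kh\le Ck^2\rho^{-(1-\gamma)k}\epsilon^p\le C\epsilon^p\le C\qquad(k>k_0).\tag{A.1}$$

Since $\eta\ge\epsilon\delta$, this gives $\delta\le C\rho^{-k}$ when $k>k_0$. The same bound holds for $k=k_0$ by the definition of $\delta_0$. Thus, with $C$ independent of $k_0$,

$$\delta\le C\rho^{-k}.\tag{A.2}$$

*Proof of Lemma 4.1.* Put $\tau=\theta/\vartheta$ and $\Delta=1-\tau$, so that $\Delta\asymp\vartheta-\theta$. Write $\pi/\widehat\pi=1+(\pi/\widehat\pi-1)$ and substitute $s=\vartheta a$. The weight is supported on $|a|\le L/\vartheta\le1$, so

$$\mathbb E\widehat U(\vartheta)=\underbrace{\mathbb E\,G_k(g,\widehat g)}_{T_1}+\underbrace{\mathbb E\int w_k(s,\widehat g)\{\sigma(\tau s+g)-\sigma(s+g)\}\,ds}_{T_2}+T_3,$$

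where

$$T_3=\mathbb E\int\Big(\frac{\pi}{\widehat\pi}-1\Big)\vartheta\,w_k(\vartheta a,\widehat g)\{\sigma(\theta a+g)-\sigma(\vartheta a+\widehat g)\}\,da.$$

By Lemma C.3(a), $|T_1|\le C\rho^{-k}\epsilon^p\le C\eta$. By the Cauchy–Schwarz inequality and (A.2),

$$|T_3|\le C\delta(\epsilon+\Delta)\le C\eta+C\Delta\rho^{-k}.$$

Applying Lemma C.3(b) to $T_2$, we obtain

$$c\Delta k^{-1}\rho^{-\gamma k}-C\Delta\rho_1^{-k}-C\eta\ \le\ \mathbb E\widehat U(\vartheta)\ \le\ C\Delta k^{\Delta-1}\rho^{-\gamma k}+C\Delta\rho_1^{-k}+C\eta.$$

These constants do not depend on $k_0$, and $\rho_1>\rho^\gamma$. We fix $k_0$ so large that, for all $k\ge k_0$, the second term on the left is at most half the first. The lower bound follows because $k^{-1}\rho^{-\gamma k}=\eta/h$.

If $\vartheta-\theta\le h$, then $k^\Delta\le C$. This follows from (A.1) when $k>k_0$ and is immediate when $k=k_0$. The upper bound follows. $\square$

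*Proof of Theorem 4.2.* The summands in (3.2) are bounded by a constant, and $\eta\ge n^{-1/2}$. Hoeffding's inequality gives

$$P\{|\widehat U(\vartheta)-\mathbb E\widehat U(\vartheta)|\ge t\eta\}\le2e^{-ct^2}.$$

The smallest grid point $\vartheta^*\ge\theta$ satisfies $\vartheta^*\le\theta+h$. By Lemma 4.1, for a large constant $\lambda$ it is accepted with probability at least $1-\alpha/2$. On that event, $\widehat\theta\ge\theta$.

Each interval $[\theta+jh,\theta+(j+1)h)$ contains at most two grid points. By Lemma 4.1 and a union bound, for a large constant $J$,

$$P(\widehat\theta\ge\theta+Jh)\le\sum_{j\ge J}4\exp\{-c(cj-C-\lambda)^2\}\le\alpha/2.\qquad\square$$

For the lower bound we use models with an unobserved intercept. A *latent model* consists of a slope $\theta\in[L,\bar L]$ and a law of $(X,Z,A,Y)$ with the following properties:

- $X$ is uniform, $|Z|\le B$, and $\mathbb E|Z-\widehat g(X)|^p\le\epsilon^p/2$.
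- The density of $A$ given $(X,Z)$ is uniformly within $\delta/2$ of $\widehat\pi$.
- $\mathbb P(Y=1\mid X,Z,A)=\sigma(\theta A+Z)$.

**Lemma A.1.** Let two latent models have slopes $\theta_0,\theta_1$ and induce laws $Q_0,Q_1$ of $(X,A,Y)$. If the total variation distance between $Q_0^n$ and $Q_1^n$ is less than $1-2\alpha$, then $\mathfrak M_n\ge|\theta_1-\theta_0|/2$.

*Proof.* In either model, use the conditional quantile transform to write $Z=z(X,V)$, with $V$ uniform and independent of $X$. Partition the cube into $M$ cells of equal volume, and draw independent uniform variables $V_1,\dots,V_M$. For $x$ in cell $j$, set $g(x)=z(x,V_j)$, and let $\pi(\cdot\mid x)$ be the density of $A$ given $X=x$ and $Z=g(x)$. This defines a prior on models of the form (1.1).

Every such model has $|g|\le B$ and $\|\pi-\widehat\pi\|_2\le\delta$. The variable $\|g-\widehat g\|_p^p$ has mean at most $\epsilon^p/2$ and variance at most $M^{-1}\mathbb E|Z-\widehat g|^{2p}$. The prior probability of $\mathcal P$ therefore tends to one as $M\to\infty$.

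With probability at least $1-n^2/M$, the covariates fall in distinct cells. On this event, the mixture law of the sample agrees with $Q_i^n$. Suppose that an estimator has error at most $t<|\theta_1-\theta_0|/2$ with probability at least $1-\alpha$ throughout $\mathcal P$. Letting $M\to\infty$, it yields a test of $Q_0^n$ against $Q_1^n$ whose two error probabilities sum to at most $2\alpha$. This contradicts the bound on total variation. $\square$

*Proof of Theorem 4.3.* We use two small constants, choosing $c_1$ first and $\kappa$ second. The constants $c$ and $C$ below depend on neither. Put

$$\Delta=\kappa h,\qquad\tau=1-\Delta,\qquad L'=L/\tau.$$

Since $h\le C$, we have $L'\le\bar L$ for small $\kappa$. Also $L'-L\ge L\kappa h$. It suffices to apply Lemma A.1 to latent models with slopes $L$ and $L'$.

Condition on $X=x$ and write $\widehat g=\widehat g(x)$. Let $Z_0$ be uniform on $[-B,B]$ with probability $c_1\epsilon^p$. Otherwise, let it equal $\widehat g\pm c_1\epsilon$ with equal probabilities. For small $c_1$,

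$$c_1\epsilon\le b/2,\qquad c_1\epsilon^p\le1/2,\qquad\mathbb E|Z_0-\widehat g|^p\le Cc_1\epsilon^p\le\epsilon^p/2.$$

*Step 1: matching the regression functions.* We construct $Z_1\in[-B,B]$ such that

$$\mathbb E|Z_1-\widehat g|^p\le\epsilon^p/2,\qquad\sup_{|a|\le1}|\mathbb E\sigma(La+Z_0)-\mathbb E\sigma(L'a+Z_1)|\le C\sqrt\kappa\,\eta.\tag{A.3}$$

If $k=k_0$, then $L'-L\le C\kappa\eta$, and $Z_1=Z_0$ suffices. Suppose that $k>k_0$. Let $\widetilde Z=Z_0/\tau+\xi$, where $\xi$ is an independent variable as in Lemma C.1. Then

$$\mathbb E\sigma(L'a+\widetilde Z)=\mathbb E\sigma(La+Z_0).\tag{A.4}$$

We must replace the mass of $\widetilde Z$ outside $[-B,B]$. With $e_k$ defined in Appendix C, we claim that

$$S:=\mathbb E\big[e_k(\widetilde Z);|\widetilde Z|>B\big]\le C\sqrt\kappa\,\rho^{\gamma k}\eta.\tag{A.5}$$

By (C.2) and (A.1), the event $|\xi|>1$ contributes at most $C\Delta/k$. On the event $|\xi|\le1$, we have $e_k(\widetilde Z)\le e^{-ck}$. Moreover, $|\widetilde Z|>B$ implies $B-|Z_0|<B\Delta+|\xi|$. Treating the atoms and the uniform part of $Z_0$ separately, Lemma C.1 gives, for small $\kappa$,

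$$\mathbb P(|\widetilde Z|>B)\le\mathbb P(|\xi|>b/4)+C\epsilon^p(\Delta+\mathbb E|\xi|)\le C\Delta\{1+\epsilon^p\log(e/\Delta)\}.$$

Since $\Delta\ge\kappa\eta\ge\kappa\epsilon^p\rho^{-k}$, the right side is at most $C\Delta k\log(e/\kappa)$. Hence $S\le C\log(e/\kappa)\Delta/k$, which proves (A.5).

Apply Lemma C.4 with $L'$ in place of $L$. The quantities $\rho$ and $\gamma$ are smooth functions of $L$; for $I(\ell,\beta)$, substitute $x=\ell+(1-\ell)t$ in (2.1). By (A.1), $k(L'-L)\le C$. The replacement therefore changes $\rho^k$ and $\rho^{\gamma k}$ only by bounded factors. Define

$$\bar v(u)=\mathbb E\big[v_{k,\widetilde Z}(u);|\widetilde Z|>B\big],\qquad|u|\le B.$$

Then $\int\bar v=0$, and (A.5) and (A.1) give

$$|\bar v|\le C\rho^{(1-\gamma)k}S\le C\sqrt\kappa\,\epsilon^p.$$

Let the law of $Z_1$ be the law of $\widetilde Z\,\mathbf 1\{|\widetilde Z|\le B\}$ plus the signed measure $\bar v(u)\,du$. On $[-B,B]$, the density of $\widetilde Z$ is at least

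$$c_1\epsilon^p\frac{\tau}{2B}\,\mathbb P(0\le\xi\le B)\ge cc_1\epsilon^p.$$

Thus, for small $\kappa$, we have defined a probability measure. By (A.4) and Lemma C.4, the supremum in (A.3) is at most $C\rho^{-\gamma k}S\le C\sqrt\kappa\,\eta$.

For the moment bound, $|\widehat g|\le B-b$ implies

$$\big|\widetilde Z\,\mathbf 1\{|\widetilde Z|\le B\}-\widehat g\big|\le(B/b)|\widetilde Z-\widehat g|.$$

Lemma C.1 and (A.1) now give

$$\mathbb E|Z_1-\widehat g|^p\le C(c_1\epsilon^p+\Delta+\sqrt\kappa\,\epsilon^p)\le C(c_1+\sqrt\kappa)\epsilon^p\le\epsilon^p/2.$$

This proves (A.3). The construction is measurable in $x$, and its bounds are uniform in $x$.

*Step 2: hiding the remaining difference.* In both latent models, let $A$ have density $\widehat\pi(\cdot\mid X)$ independently of the intercept. Let $m_0(a,x)$ and $m_1(a,x)$ be the two regression functions in (A.3). Both lie in $[c,1-c]$.

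If $\epsilon\delta\le n^{-1/2}$, the Kullback–Leibler divergence between the two samples is at most $Cn\sup|m_1-m_0|^2\le C\kappa$. Pinsker's inequality and Lemma A.1 finish the proof.

If $\epsilon\delta>n^{-1/2}$, we modify the first model. Keep the law of $(X,A)$. Given $(A,X)=(a,x)$, multiply the probabilities of the atoms $\widehat g\pm c_1\epsilon$ by $1\pm t(a,x)$, where

$$t(a,x)=\frac{2\{m_1(a,x)-m_0(a,x)\}}{(1-c_1\epsilon^p)\{\sigma(La+\widehat g+c_1\epsilon)-\sigma(La+\widehat g-c_1\epsilon)\}}.$$

By (A.3), $|t|\le C\sqrt\kappa\,\delta/c_1$. The regression function becomes $m_1$, so $Q_0=Q_1$. The law of $|Z_0-\widehat g|$ is unchanged.

By Bayes' rule, the density of $A$ given $(X,Z_0)$ equals $\widehat\pi$ off the atoms. On the atoms it equals

$$\widehat\pi(a\mid x)\,\frac{1\pm t(a,x)}{1\pm\int t(a',x)\widehat\pi(a'\mid x)\,da'}.$$

For small $\kappa$, this is uniformly within $\delta/2$ of $\widehat\pi$. Lemma A.1 applies again. $\square$

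## B Proofs in Section 5

*Proof of Theorem 5.1.* The proof of Lemma A.1 applies to any link and treatment space. When $g$ is unrestricted, it also applies to any intercept with $\mathbb E|Z|^{2p}<\infty$. In each case below, $A$ follows its known conditional law independently of the intercept. Put $\Delta=\kappa\epsilon^2$ and $\tau=1-\Delta$ for a small constant $\kappa$.

For the first case, take the slope and intercept pairs $(L,\widehat g)$ and $(L/\tau,\widehat g/\tau+\xi)$. By Lemma C.1, they induce the same law. The second intercept has mean squared distance at most $C\Delta\le\epsilon^2/2$ from $\widehat g$.

For the second case, define

$$\Lambda_t(s)=\sigma^{-1}\big[\{\sigma(s+t)+\sigma(s-t)\}/2\big]=s+t^2\{1/2-\sigma(s)\}+O(t^4).$$

The expansion is uniform for bounded $s$. Since $\sigma(\bar L+\widehat g)-\sigma(\widehat g)\ge c$, there is a smallest $t=t(x)>0$ such that

$$\Lambda_t(\bar L+\widehat g)-\Lambda_t(\widehat g)=\bar L-\Delta,$$

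and it satisfies $t\le C\sqrt\Delta$. The pair $(\bar L,\widehat g\pm t)$, with a fair random sign, induces the same law as $(\bar L-\Delta,\Lambda_t(\widehat g))$. Both are latent models for small $\kappa$.

For the third case, let $N$ be standard normal and put $Z=\widehat g/\tau+(\tau^{-2}-1)^{1/2}N$. Then $\mathbb E\Phi(La/\tau+Z)=\Phi(La+\widehat g)$ and $\mathbb E(Z-\widehat g)^2\le C\Delta$. Clipping $Z$ to $[-B,B]$ changes the law of the sample by at most $2ne^{-c/\Delta}\le2n^{1-c/\kappa}$ in total variation. This is less than $1-2\alpha$ for small $\kappa$.

In all three cases, the slopes differ by at least $c\kappa\epsilon^2$. $\square$

*Proof of Corollary 5.2.* The summands in (3.2) vanish when $|A_i|>1$. The proof of Theorem 4.2 therefore allows a real-valued treatment, and needs a lower bound on $\widehat\pi$ only on $[-1,1]$. Apply it to $A/T$, whose slope lies in $[TL,T\bar L]$ and whose density error is at most $\sqrt T\delta$. For a large constant $T$, the exponent (2.1) is less than $\gamma'$. The extra power of $R$ absorbs the logarithm. $\square$

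## C Technical Lemmas

Put $e_k(z)=\exp(-c_0ke^{-|z|})$. By (2.2), we can choose $c_0>0$ so that

$$r(z)^{-k}\le r(|z|+2)^{-k}\le\rho^{-\gamma k}e_k(z),\qquad|z|\ge B.\tag{C.1}$$

No constant in this appendix depends on $k$ or $k_0$. By continuity and compactness, $c_0$ and the constants in Lemma C.4 can be chosen uniformly when $L$ is replaced by any $L'\in[L,\bar L]$.

The identity in the first lemma is due to Wang and Louis (2003).

**Lemma C.1.** Let $\tau\in[L/\bar L,1)$ and $\Delta=1-\tau$. Let $\xi$ have the symmetric density

$$\frac{\sin\pi\tau}{2\pi(\cosh\tau u+\cos\pi\tau)}.$$

Then $\mathbb E\sigma(s+\xi)=\sigma(\tau s)$ for all real $s$. The density has exact order $\Delta e^{-\tau|u|}$ for $|u|\ge1$. Moreover, $\mathbb E|\xi|\le C\Delta\log(e/\Delta)$ and $\mathbb E\xi^2+\mathbb E|\xi|^p\le C\Delta$. For $|z|\le B$,

$$\mathbb E\big[e_k(z/\tau+\xi);|\xi|>1\big]\le C\Delta k^{\Delta-1}.\tag{C.2}$$

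*Proof.* The classical integral

$$\int_{\mathbb R}\frac{e^{itu}\,du}{\cosh u+\cos\varphi}=\frac{2\pi\sinh\varphi t}{\sin\varphi\,\sinh\pi t},\qquad0<\varphi<\pi,$$

shows that $\xi$ has characteristic function $\sinh(\pi t)/\{\tau\sinh(\pi t/\tau)\}$. An independent standard logistic variable $W$ has characteristic function $\pi t/\sinh(\pi t)$. Hence $W-\xi$ has the law of $W/\tau$, which proves the identity.

The density equals $\sin(\pi\Delta)/[4\pi\{\sinh^2(\tau u/2)+\sin^2(\pi\Delta/2)\}]$. It has order $\Delta/(\Delta^2+u^2)$ for $|u|\le1$ and order $\Delta e^{-\tau|u|}$ otherwise. The moment bounds follow by integration. The left side of (C.2) is at most

$$C\Delta\int_0^\infty e^{-\tau u}\exp(-cke^{-u})\,du\le C\Delta\,\Gamma(\tau)(ck)^{-\tau}\le C\Delta k^{\Delta-1}.\qquad\square$$

**Lemma C.2.** Let $T>0$ and $t=\tanh(T/2)$. Let $f$ be analytic on $\Omega_t$, real on its real points, and bounded by $M$. Put $v(s)=\pi^{-1}\mathrm{Im}\,f\{-\coth(s/2)+i0\}$ for $|s|\le T$. Then $|v|\le M/\pi$ and, for all real $z$,

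$$f\{\tanh(z/2)\}-f(0)=\int_{-T}^Tv(s)\{\sigma(s+z)-\sigma(s)\}\,ds.$$

*Proof.* The function $F(x)=f(-1/x)$ is bounded and analytic on the sphere minus $[-t,t]$. Its boundary values exist almost everywhere, and the values on the two sides are conjugate. Shrinking the contour in Cauchy's formula to this interval gives

$$F(x)-F(\infty)=\frac1\pi\int_{-t}^t\frac{\mathrm{Im}\,F(u+i0)}{u-x}\,du.$$

Put $x=-1/y$, $y=\tanh(z/2)$ and $u=\tanh(s/2)$. The claim follows from $du=\frac12(1-u^2)\,ds$ and

$$\sigma(s+z)-\sigma(s)=\frac{1-u^2}{2}\cdot\frac{y}{1+uy}.\tag{C.3}$$

$\square$

**Lemma C.3.** Let $k\ge2$ be even and $|\widehat z|\le B$. Then $|w_k|\le C$ and (3.1) holds. There is a constant $\rho_1\in(\rho^\gamma,\rho]$ such that the following hold for $|z|\le B$.

(a) $|G_k(z,\widehat z)|\le C\rho^{-k}|z-\widehat z|^p$.

(b) For $\tau\in[L/\bar L,1]$ and $\Delta=1-\tau$, the integral $D=\int w_k(s,\widehat z)\{\sigma(\tau s+z)-\sigma(s+z)\}\,ds$ satisfies

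$$c\Delta k^{-1}\rho^{-\gamma k}-C\Delta\rho_1^{-k}\le D\le C\Delta k^{\Delta-1}\rho^{-\gamma k}+C\Delta\rho_1^{-k}.$$

*Proof.* The function $H_k$ is analytic on $\Omega_\ell\setminus[-\beta,\beta]$. At a point of $[-\beta,\beta]$, the two limits of $\zeta(1/y)$ have the form $\rho e^{\pm i\varphi}$, and both give $H_k=2\rho^{-k}\cos k\varphi$. By Morera's theorem, $H_k$ is analytic on $\Omega_\ell$. It is real on the real points, and

$$|H_k(y)|\le2|\zeta(1/y)|^{-k}\le2.\tag{C.4}$$

The other factor of $f_{k,\widehat z}$ is bounded on $\Omega_\ell$ and vanishes at $\tanh(\widehat z/2)$. Lemma C.2 with $T=L$ gives the bound on $w_k$ and (3.1). Part (a) follows from (C.4).

Write $G=G_k(\cdot,\widehat z)$. Because $k$ is even, $H_k\{\tanh(u/2)\}$ lies between $r(u)^{-k}$ and $2r(u)^{-k}$ for $|u|\ge B$. By (2.2) and (C.1),

$$0\le G(u)\le C\rho^{-\gamma k}e_k(u)\quad(|u|\ge B),\qquad G(u)\ge c\rho^{-\gamma k}\quad(|u|\ge B+1+\log k).\tag{C.5}$$

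Let $B_1=B\bar L/L+1$. The continuous function $|\zeta(1/y)|$ exceeds $\rho^\gamma$ on the real interval $|y|\le\tanh(B_1/2)$. It is therefore at least some $\rho_1\in(\rho^\gamma,\rho]$ on a fixed complex neighborhood of this interval. By (C.4) and Cauchy's estimates,

$$|G'|+|G''|\le C\rho_1^{-k}\quad\text{on }[-B_1,B_1].\tag{C.6}$$

Part (b) is trivial for $\tau=1$. For $\tau<1$, Lemma C.1 and (3.1) give

$$D=\mathbb E\{G(z/\tau+\xi)-G(z)\}.$$

On $|\xi|\le1$, expand $G$ to second order at $z$. By (C.6), the symmetry of $\xi$ and $\mathbb E\xi^2\le C\Delta$, this event contributes $O(\Delta\rho_1^{-k})$.

The event $|\xi|>1$ has probability $O(\Delta)$. By (a), the values of $G$ at points of $[-B,B]$ contribute $O(\Delta\rho^{-k})$ on this event. The remaining term is

$$\mathbb E\big[G(z/\tau+\xi);\ |\xi|>1,\ |z/\tau+\xi|>B\big].$$

By (C.5) and (C.2), it is at most $C\Delta k^{\Delta-1}\rho^{-\gamma k}$. By (C.5) and Lemma C.1, it is at least

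$$c\rho^{-\gamma k}\,\mathbb P(|\xi|\ge B_1+B+\log k)\ge c\Delta k^{-1}\rho^{-\gamma k}.\qquad\square$$

**Lemma C.4.** For each integer $k\ge1$ and real $|z|>B$, there is a function $v_{k,z}$ on $[-B,B]$, jointly measurable in $z$ and its argument, such that $\int v_{k,z}=0$, $|v_{k,z}|\le C\rho^{(1-\gamma)k}e_k(z)$, and

$$\sup_{|s|\le L}\Big|\sigma(s+z)-\sigma(s)-\int_{-B}^Bv_{k,z}(u)\,\sigma(s+u)\,du\Big|\le C\rho^{-\gamma k}e_k(z).$$

*Proof.* Put $x=\tanh(s/2)$ and $y=\tanh(z/2)$. By (C.3), $\sigma(s+z)-\sigma(s)=N(x)q(x)$, where

$$N(x)=\frac{1-x^2}{\phi_\beta(x)^2},\qquad q(x)=\frac{y\,\phi_\beta(x)^2}{2(1+xy)}.$$

The function $N$ is bounded and analytic on $\Omega_\beta$, and $N(\pm1)=0$.

The function $q\circ\psi$ is meromorphic on $1/\rho<|\omega|<\rho$. It is invariant under $\omega\mapsto1/\omega$ and real on the unit circle. Its Laurent expansion there is therefore $\sum_ja_j\omega^j$ with real coefficients $a_j=a_{-j}$. Its only pole in $1\le|\omega|<\rho$ is the simple pole $\omega_0=\zeta(-1/y)$, which has modulus $r(z)$.

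We bound $a_j$ for $j\ge0$ by Cauchy's formula. If $|z|\le B+1$, integrate over $|\omega|=r(B+2)$. The function $q\circ\psi$ is uniformly bounded on this circle, so $|a_j|\le Cr(B+2)^{-j}$.

If $|z|>B+1$, move the contour to $|\omega|=r(B+1/2)$, where $q\circ\psi$ is again uniformly bounded. This collects the residue

$$\frac{\phi_\beta(-1/y)^2}{2\psi'(\omega_0)}\,\omega_0^{-j-1}.$$

Here $\omega_0$ lies in a fixed compact subset of the annulus on which $\psi$ is conformal, so $|\psi'(\omega_0)|\ge c$. Hence $|a_j|\le Cr(z)^{-j}$. In both cases,

$$|a_j|\le C\widetilde r^{\,-|j|},\qquad\widetilde r=r(|z|+2)\in[\rho^\gamma,r(B+2)]\subset(1,\rho).$$

Define $q_k(x)=\sum_{|j|\le k}a_j\zeta(x)^j$. Since $a_j=a_{-j}$, its limits from the two sides of $\mathcal E$ agree. It is therefore analytic on $\Omega_\beta$, and it is real on the real points. Summing geometric series gives

$$\sup_{\mathcal E}|q-q_k|\le C\widetilde r^{\,-k},\qquad\sup_{\Omega_\beta}|q_k|\le C(\rho/\widetilde r)^k.\tag{C.7}$$

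Apply Lemma C.2 to $Nq_k$ with $T=B$. We obtain a function $v_{k,z}$, bounded by $C(\rho/\widetilde r)^k$, and a number $a_*$ such that, for every real $s$,

$$(Nq_k)\{\tanh(s/2)\}=a_*+\int_{-B}^Bv_{k,z}(u)\,\sigma(s+u)\,du.$$

Letting $s\to-\infty$ gives $a_*=0$. Letting $s\to\infty$ then gives $\int v_{k,z}=0$. The two bounds follow from (C.7) and (C.1). Measurability holds because each $a_j$ is continuous in $z$. $\square$

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

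Fang, E. X., Ning, Y. and Liu, H. (2014). Testing and confidence intervals for high dimensional proportional hazards model. arXiv preprint.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71.

Gao, Z. and Hastie, T. (2021). Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv preprint.

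Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Liu, M., Zhang, Y. and Zhou, D. (2021). Double/debiased machine learning for logistic partially linear model. *Econometrics Journal* 24.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Nehari, Z. (1952). *Conformal Mapping*. McGraw-Hill.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Severini, T. A. and Staniswalis, J. G. (1994). Quasi-likelihood estimation in semiparametric models. *Journal of the American Statistical Association* 89.

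Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. *Statistics & Probability Letters* 155.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60.

Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90.
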